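# Rényi partial orders beyond binary inputs: extremal fully symmetric channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among binary input symmetric output channels of equal Rényi capacity, the erasure channel and the symmetric channel are the two extremes of the $\alpha$-more capable order. We show how much of this survives for fully symmetric channels with $q\ge3$ inputs and a fixed $\alpha$-capacity strictly between $0$ and $\log q$. For $\frac12<\alpha<\infty$, which includes the Shannon case, a channel that outputs a random list containing the input is most capable, and no channel is least capable. For $\frac13\le\alpha\le\frac12$ the list channel is least capable. For $\alpha<\frac12$ a most capable channel exists if and only if $q^{1/\alpha-1}\ge1+(q-1)/\alpha$, and the erasure channel is then one. We also show that for $\alpha>\frac12$ the symmetry assumption can hardly be weakened.

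## 1 Introduction

A partial order on channels compares how much information they preserve for all inputs at once. When a class of channels has an extremal member, one explicit channel therefore gives sharp bounds for the whole class. For the more capable order [12], Geng et al. [6] found such members among the binary input symmetric output (BISO) channels of a given capacity: the binary erasure channel (BEC) and the binary symmetric channel (BSC). Hirche [10] extended this to Rényi mutual information of every order $\alpha$, with the two channels exchanging roles for $\frac13\le\alpha\le\frac12$. Versions for the less noisy and degradable orders appear in [11].

On larger alphabets, the counterparts of BISO channels are the fully symmetric channels of Gu and Polyanskiy [7]. Makur and Polyanskiy [13] gave criteria for less noisy domination by the $q$-ary symmetric channel. Closest to our question are the sharp bounds between two entropies by Harremoës and Topsøe [8] and by Sakai and Iwata [14,15]. The distributions that we call flat and spiked are already extremal there. The resulting statements about channels concern the uniform input, whereas the more capable order requires one channel to be extremal for every input.

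In this work we decide, for every $0<\alpha<\infty$, whether a most capable fully symmetric channel exists. For $\alpha\ge\frac13$ we also decide whether a least capable one exists. Let $\alpha_q\in[\frac13,\frac12)$ solve
$$q^{1/\alpha-1}=1+\frac{q-1}{\alpha}.$$
Thus $\alpha_2=\frac13$, $\alpha_3\approx0.372$, and $\alpha_q\to\frac12$ as $q\to\infty$. Write $LC$ for the list channel defined in Section 2.3 and $EC$ for the $q$-ary erasure channel. For every $q\ge3$ and every $\alpha$-capacity in $(0,\log q)$, Theorems 1–3 give the following.

| Order | Most capable | Least capable |
|---|---|---|
| $\frac12<\alpha<\infty$ | $LC$ | none |
| $\alpha=\frac12$ | every channel | every channel |
| $\alpha_q<\alpha<\frac12$ | none | $LC$ |
| $\frac13\le\alpha\le\alpha_q$ | $EC$ | $LC$ |
| $0<\alpha<\frac13$ | $EC$ | not determined here |

The BEC thus has two different generalizations, each extremal in its own range. For $\alpha>\frac12$ the BSC has none.

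## 2 Preliminaries and technical tools

### 2.1 Notation

Channels have input alphabet $[q]=\{1,\dots,q\}$ with $q\ge2$ and a finite output alphabet. Outputs that never occur are discarded. For a transitive permutation group $\Pi\le S_q$, a channel is *$\Pi$-symmetric* if $\Pi$ acts on its outputs with $W(\sigma y|\sigma x)=W(y|x)$. It is *fully symmetric* if this holds for $\Pi=S_q$. For $q=2$ these are the BISO channels. A *mixture* selects one of several channels independently of the input and reveals the selection.

Logarithms are natural. Throughout, $0<\alpha<\infty$, $p=1/\alpha$ and $m=q-1$. The function $p\mapsto q^{p-1}-1-pm$ is convex, negative at $2$ and nonnegative at $3$. It therefore has a unique root $p_q\in(2,3]$, and $\alpha_q=1/p_q$.

### 2.2 Rényi mutual information

Sibson's mutual information [16] of an input distribution $P$ and a channel $W$ is
$$I_\alpha(P,W)=\frac1{1-p}\log\sum_y\Big(\sum_xP(x)W(y|x)^\alpha\Big)^p,$$
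and $I_1$ is Shannon's mutual information. The $\alpha$-capacity is $C_\alpha(W)=\max_PI_\alpha(P,W)$.

### 2.3 Rényi partial orders

Following [10], we write $W\succeq^\alpha V$ if $I_\alpha(P,W)\ge I_\alpha(P,V)$ for all $P$. Let $FS_\alpha(C)$ be the class of fully symmetric channels on $[q]$ with $\alpha$-capacity $C$, where always $0<C<\log q$. A member is *most capable* if it dominates every member in this order, and *least capable* if every member dominates it.

**Definition 1.** On input $x$, the channel $L_k$ outputs a uniformly random $k$-element subset of $[q]$ containing $x$. The *list channel* $LC$ is the mixture of two consecutive channels $L_k,L_{k+1}$ that has $\alpha$-capacity $C$. The *erasure channel* $EC$ is the mixture of $L_1$ and $L_q$ that has $\alpha$-capacity $C$.

Both exist by continuity, since $C_\alpha(L_k)=\log(q/k)$ by Lemma 1 below. Outputs of this type also occur in the partial erasure channels of [5].

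### 2.4 $\alpha$-profiles

Put $\varphi(t)=\frac{t^p-t}{p(p-1)}$, with $\varphi(t)=t\log t$ for $p=1$. This is continuous in $p$ and satisfies
$$\varphi(0)=\varphi(1)=0,\qquad\varphi''(t)=t^{p-2},\qquad\varphi(at)=a^p\varphi(t)+t\varphi(a).\tag{2.1}$$
Let $\Delta$ be the set of vectors in $[0,\infty)^q$ with mean $1$, and let $\langle f,g\rangle=\frac1q\sum_xf_xg_x$. For $f,g\in\Delta$ define
$$D(g)=\frac1q\sum_x\varphi(g_x),\qquad\Phi(f,g)=\mathbb E\,\varphi(\langle\tilde f,g\rangle),$$
where $\tilde f$ is a uniformly random permutation of $f$. Note that $\Phi(f,g)=\Phi(g,f)$.

The *flat* vector $u_k\in\Delta$ has its first $k$ entries equal to $q/k$ and the others zero. The *spiked* vector is $v_t=(1+mt,1-t,\dots,1-t)$ for $0\le t\le1$. The sequence $D(u_k)$ is strictly decreasing. The function $B(t)=D(v_t)$ increases strictly from $0$ to $D(u_1)=\max_\Delta D$. Directly from the definitions,
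$$\Phi(f,u_1)=D(f),\qquad\Phi(f,u_q)=0,\qquad\Phi(v_s,v_t)=B(st).\tag{2.2}$$

The next definition combines the weights of the $\alpha$-BISO partition in [10] with the mixture representation in [7].

**Definition 2.** Let $w_y=\big(\frac1q\sum_xW(y|x)^\alpha\big)^p$ and $d=\sum_yw_y$. The *$\alpha$-profile* of $W$ is the random vector $G\in\Delta$ obtained by drawing $y$ with probability $w_y/d$ and setting $G_x=(W(y|x)/w_y)^\alpha$.

The profile of $L_k$ is a random permutation of $u_k$. Let $\Lambda(z)=\frac1{p-1}\log(1+p(p-1)z)$, with $\Lambda(z)=z$ for $p=1$. This function is strictly increasing.

**Lemma 1.** *If $W$ is $\Pi$-symmetric with profile $G$, and $f=qP$, then*
$$C_\alpha(W)=\Lambda\big(\mathbb ED(G)\big),\qquad I_\alpha(P,W)=C_\alpha(W)-\Lambda\big(\mathbb E\varphi(\langle f,G\rangle)\big).$$
*Every finitely supported $\Pi$-invariant law on $\Delta$ is the law of the profile of a $\Pi$-symmetric channel.*

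*Proof.* By transitivity, all $G_x$ have the same law, and its mean is $1$. For $p\neq1$ we have
$$\sum_y\Big(\sum_xP(x)W(y|x)^\alpha\Big)^p=d\,\mathbb E\langle f,G\rangle^p,\qquad1=d\,\mathbb EG_x^p.$$
Hence $I_\alpha(P,W)=\Lambda(\mathbb ED(G))-\Lambda(\mathbb E\varphi(\langle f,G\rangle))$. For $p=1$ this is the identity $I_1=\sum_xP(x)\mathrm{KL}(W(\cdot|x)\|w)-\mathrm{KL}(PW\|w)$. The subtracted term is nonnegative by Jensen's inequality and vanishes for uniform $P$, which gives the capacity. Finally, an invariant law $\nu$ is realized by the channel $W(g|x)\propto\nu(g)g_x^p$. ∎

Thus $\mathbb ED(G)$ is constant on $FS_\alpha(C)$, and within this class
$$W\succeq^\alpha V\iff\mathbb E\Phi(f,G_W)\le\mathbb E\Phi(f,G_V)\quad\text{for all }f\in\Delta.\tag{2.3}$$

## 3 Main results

Let $\varepsilon=1$ if $p<2$ or $p>3$, and let $\varepsilon=-1$ if $2<p<3$. Put $b(z)=\varphi(1+z)+\varphi(1-z)$, an even function that increases strictly on $[0,1]$.

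We start from the binary convexity property used in [10]. It is Mrs. Gerber's lemma [17] for $p=1$ and Lemma IV.10 of [9] in general. We include a proof because we need strictness.

**Lemma 2.** *Let $p\notin\{2,3\}$ and $0<c<1$. Then $\varepsilon b'(cz)/b'(z)$ is strictly decreasing on $(0,1)$. Hence $\varepsilon b(cz)$ is a strictly concave function of $b(z)$ for $z\in[0,1]$.*

*Proof.* With $z=\tanh\omega$ and $\operatorname{sh}(x)=\sinh(x)/x$, one computes
$$\eta(z):=\frac{zb''(z)}{b'(z)}=\frac{p-1}2+\frac{3-p}2\cdot\frac{\operatorname{sh}(|3-p|\omega)}{\operatorname{sh}(|p-1|\omega)}.$$
Since $x\coth x$ increases, the last quotient is strictly increasing for $p<2$ and strictly decreasing for $p>2$. So $\varepsilon\eta$ is strictly increasing. Now use $z\frac{d}{dz}\log\frac{b'(cz)}{b'(z)}=\eta(cz)-\eta(z)$. ∎

We apply this to two coordinates at a time. Suppose $g_i+g_j=2\mu>0$, and let $g^z$ be $g$ with these entries replaced by $\mu(1+z)$ and $\mu(1-z)$. Then $\langle\tilde f,g^z\rangle=M(1+cz)$, where
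$$M=\langle\tilde f,g^0\rangle,\qquad c=\frac{\tilde f_i-\tilde f_j}{\tilde f_i+\tilde f_j+\mu^{-1}\sum_{l\ne i,j}\tilde f_lg_l}\in[-1,1],\tag{3.1}$$
and we set $c=0$ if $M=0$. Exchanging $\tilde f_i$ and $\tilde f_j$ preserves $M$ and changes the sign of $c$. By (2.1),
$$\Phi(f,g^z)=\Phi(f,g^0)+\tfrac12\mathbb E\big[M^pb(cz)\big],\qquad D(g^z)=D(g^0)+\tfrac{\mu^p}qb(z).\tag{3.2}$$

**Lemma 3.** *For $p\notin\{2,3\}$, $f\in\Delta$ and $\theta\in\mathbb R$, the minimum of $\varepsilon\Phi(f,g)-\theta D(g)$ over $g\in\Delta$ is attained at some $u_k$.*

*Proof.* Take a minimizer of smallest Euclidean norm. If it has two distinct positive entries, it has the form $g^z$ with $0<z<1$. Along this family the objective is a concave function of $b(z)$, by (3.2) and Lemma 2. It has an interior minimum, so it is constant. Then $g^0$ is a minimizer of smaller norm, a contradiction. ∎

### 3.1 The list channel

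Lemma 3 reduces the problem to mixtures of the $L_k$, but the best mixture could still depend on the input. To exclude this we use two results on order statistics.

For $h\in(0,\infty)^n$, let $N_s$ count the successes in independent trials with success probabilities $1-e^{-sh_i}$. Then $F_j(s)=\Pr(N_s\ge j)$ is the distribution function of the $j$-th smallest of independent exponential variables with rates $h_i$. Let $F_j^c$ be the same function for $h=c\mathbf 1$, and let $e_j$ be the $j$-th elementary symmetric polynomial.

**Lemma 4 (Theorem 2 in [18]; [3]).** *Let $c>0$ and $1\le j\le n$.*

1. *$F_j-F_j^c$ changes sign at most once on $(0,\infty)$, and only from positive to negative.*
2. *If $\binom njc^j\ge e_j(h)$, then $F_j\le F_j^c$.*

**Lemma 5.** *Let $p\in(0,3)\setminus\{1,2\}$ and $f\in\Delta$. The piecewise linear function through the points $(D(u_k),\varepsilon\Phi(f,u_k))$, $1\le k\le q$, is convex.*

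*Proof.* Fix $2\le k\le q-1$ and put $n=k+1$. For $h\in[0,\infty)^n$ with sum $H$, define
$$J_2(h)=\varphi(0)-\sum_i\varphi(H-h_i)+(n-1)\varphi(H),$$
$$J_3(h)=\varphi(0)-\sum_{i<j}\varphi(H-h_i-h_j)+(n-2)\sum_i\varphi(H-h_i)-\binom{n-1}2\varphi(H).$$
We first show that
$$\varepsilon\big(\rho J_2(h)-J_3(h)\big)\ge0,\qquad\text{where }\rho=J_3(\mathbf 1)/J_2(\mathbf 1).\tag{3.3}$$
By continuity we may assume that all $h_i$ are positive.

If $\varphi(t)$ is replaced by $e^{-st}$, then $J_j$ becomes $F_j(s)$, by inclusion–exclusion. We have $F_2(s)=e_2(h)s^2+O(s^3)$ and $F_3(s)=O(s^3)$. In particular both functionals annihilate affine functions, so $J_j(h)$ is homogeneous of degree $p$.

Recall that $\int_0^\infty(e^{-st}-T(st))s^{-1-p}\,ds=\Gamma(-p)t^p$, where $T(x)$ is the Taylor polynomial of $e^{-x}$ of degree $\lfloor p\rfloor$. It follows that
$$J_j(h)=\frac1{\Gamma(2-p)}\int_0^\infty F_j(s)\,s^{-1-p}\,ds,\tag{3.4}$$
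except that for $2<p<3$ the function $F_2(s)$ must be replaced by $F_2(s)-e_2(h)s^2$. In that range both this function and $\Gamma(2-p)$ are negative, the former by the union bound. So $J_2(h)>0$ in all cases.

*Case $2<p<3$.* Here $\rho<0$. Choose $c$ with $\binom n2c^2=e_2(h)$. Maclaurin's inequality gives $\binom n3c^3\ge e_3(h)$. By Lemma 4(2) and (3.4), $J_j(h)\ge J_j(c\mathbf 1)$ for $j=2,3$. Hence $J_3(h)\ge\rho J_2(c\mathbf 1)\ge\rho J_2(h)$.

*Case $p<2$.* Let $N'$ be binomial with parameters $n$ and $x$, and define $\Psi$ by $\Pr(N'\ge3)=\Psi(\Pr(N'\ge2))$. The derivative of $\Psi$ at this point is $\frac{(n-2)x}{2(1-x)}$, so $\Psi$ is convex.

We claim that $F_3\le\Psi(F_2)$. Given $s>0$, choose $x$ with $\Pr(N'\ge2)=F_2(s)$. By Newton's inequalities, the positive sequence $r_j=\Pr(N_s=j)/\Pr(N'=j)$ is log-concave. By the choice of $x$, $\max(r_0,r_1)\ge1$. If $r_2<1$, then $r_j<1$ for all $j\ge2$, which contradicts the choice of $x$. So $r_2\ge1$, and the claim follows.

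Now choose $c$ with $J_2(c\mathbf 1)=J_2(h)$. By (3.4) and Lemma 4(1), there is an $s_0\in(0,\infty)$ with $F_2\ge F_2^c$ on $(0,s_0]$ and $F_2\le F_2^c$ on $[s_0,\infty)$. Put $\kappa=\Psi'(F_2(s_0))$. Both functions increase and $\Psi$ is convex. Therefore, on either side of $s_0$,
$$F_3-F_3^c\le\Psi(F_2)-\Psi(F_2^c)\le\kappa\,(F_2-F_2^c).$$
Integrating gives $J_3(h)\le J_3(c\mathbf 1)=\rho J_2(h)$. This proves (3.3).

To finish, let $A_j(h)$ be the average of $\varphi(\frac1j\sum_{i\in S}h_i)$ over the $j$-element sets $S\subseteq[n]$. By (2.1),
$$\rho J_2-J_3=a_0A_{k-1}+a_1A_k+a_2A_{k+1}+a_3H,$$
with constants independent of $h$ and with $a_0>0$. The left side vanishes on constant vectors, so $a_0+a_1+a_2=0$ and $a_3=0$. Apply (3.3) to the restriction of $f$ to a uniformly random $n$-element set and average:
$$\varepsilon\big(a_0\Phi(f,u_{k-1})+a_1\Phi(f,u_k)+a_2\Phi(f,u_{k+1})\big)\ge0.\tag{3.5}$$
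Both $J_2$ and $J_3$ vanish when $h$ has at most one nonzero entry. Hence equality holds for $f=u_1$, that is, $a_0D(u_{k-1})+a_1D(u_k)+a_2D(u_{k+1})=0$. So $(a_0,a_1,a_2)$ is a positive multiple of the coefficient vector of the second divided difference at these three nodes, and (3.5) is the claimed convexity. ∎

**Theorem 1 (The list channel).** *Let $q\ge2$ and $W\in FS_\alpha(C)$. Then $LC\succeq^\alpha W$ for $\frac12\le\alpha<\infty$, and $W\succeq^\alpha LC$ for $\frac13\le\alpha\le\frac12$.*

*Proof.* Let $LC$ be a mixture of $L_k$ and $L_{k+1}$. For $f\in\Delta$, let $\ell_f$ be the affine function with $\ell_f(D(u_j))=\Phi(f,u_j)$ for $j=k,k+1$. For non-integer $p<3$, Lemma 5 gives $\varepsilon(\Phi(f,g)-\ell_f(D(g)))\ge0$ for flat $g$, and Lemma 3 extends this to all $g\in\Delta$. By continuity in $p$,
$$\Phi(f,g)\ge\ell_f(D(g))\qquad\text{for }0<p\le2,\tag{3.6}$$
and the reverse inequality holds for $2\le p\le3$. The profile of $LC$ attains equality. Take expectations and use (2.3). ∎

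The gain over the erasure channel can be large. Take $\alpha=1$, $q$ even, $C=\log2$, and $P$ uniform on two letters. Then
$$I_1(P,LC)=\frac{q}{2(q-1)}\log2,\qquad I_1(P,EC)=\frac{\log2}{\log_2q}.$$

The endpoint $\frac13$ in Theorem 1 cannot be lowered. Let $p>3$ and $\log(q/2)<C<\log q$, and take the family $g^z$ joining $u_2$ to $u_1$. A random permutation of a suitable $g^z$ with $0<z<1$ is the profile of some $W\in FS_\alpha(C)$. By (3.2) and the strict concavity in Lemma 2, $I_\alpha(P,W)<I_\alpha(P,LC)$ for every nonuniform $P$ of full support.

### 3.2 The erasure channel

For the opposite extreme we move three coordinates at a time.

**Lemma 6.** *Let $p\in(0,3)\setminus\{2\}$, $f,g\in\Delta$ and $D(g)=B(t)$. Then $\varepsilon\Phi(f,g)\le\varepsilon\Phi(f,v_t)$.*

*Proof.* By (2.2) we may assume that $f$ is nonconstant and has at least two positive entries. Let $g$ maximize $\varepsilon\Phi(f,\cdot)$ on the compact set $\{D=B(t)\}$. Suppose it is not a permutation of $v_t$. Then its two largest entries and its smallest entry can be labelled $g_1\ge g_2>g_3$.

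Let $\Sigma$ be their sum. For $w$ slightly larger than $g_3$, strict convexity gives
$$2\varphi\Big(\frac{\Sigma-w}2\Big)+\varphi(w)<\sum_{i=1}^3\varphi(g_i)<\varphi(\Sigma-w)+\varphi(0)+\varphi(w).$$
So we can raise the third entry to $w$ and adjust the first two while preserving $\Sigma$ and $D$. This defines a continuous path starting at $g$. After its starting point, the path is smooth and satisfies $g_1>g_2>g_3>0$. Since $\Sigma$ and $D$ are constant along it,
$$\frac{d\Phi}{dw}=(\Theta_2-\Theta_3)\,(\partial_1-\partial_3)D,\qquad\text{where }\Theta_j=\frac{(\partial_1-\partial_j)\Phi}{(\partial_1-\partial_j)D}.$$
Here $(\partial_1-\partial_3)D>0$. To contradict maximality, it suffices to show $\varepsilon\Theta_2>\varepsilon\Theta_3$.

Differentiate (3.2) for the pair $(1,j)$, with $z_j=\frac{g_1-g_j}{g_1+g_j}$ and $c_j$ as in (3.1). This gives
$$\Theta_j=\frac{q^{1-p}}2\,\mathbb E\big[|\tilde f_1-\tilde f_j|^pR(|c_j|,z_j)\big],$$
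where terms with $\tilde f_1=\tilde f_j$ are omitted and
$$R(c,z)=\frac{c^{1-p}b'(cz)}{b'(z)}=\frac1{b'(z)}\int_{-z}^z(c^{-1}+x)^{p-2}\,dx.$$
The integral shows that $\varepsilon R$ increases in $c$. By Lemma 2, $\varepsilon R$ is nonincreasing in $z$, and strictly decreasing if $c<1$.

Compare the term of $\Theta_2$ belonging to $\tilde f$ with the term of $\Theta_3$ belonging to $\tilde f$ with entries $2$ and $3$ exchanged. The weights agree, and $z_3>z_2$. Also $|c_3|\le|c_2|$, because in (3.1) the value of $\mu$ decreases and $\tilde f_3g_3$ is replaced by $\tilde f_3g_2$. So $\varepsilon\Theta_2\ge\varepsilon\Theta_3$ term by term.

At least one term has $0<|c_2|<1$, which makes the inequality strict. Indeed, if $f$ has two distinct positive entries, put them in positions $1$ and $2$. Otherwise take $\tilde f_1,\tilde f_3>0$ and $\tilde f_2=0$. ∎

Let $\gamma(t)=tB'(t)/B(t)$. This is the derivative of $\log B$ with respect to $\log t$, and
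$$\frac{\gamma'}\gamma=\frac1t+\frac{B''}{B'}-\frac{B'}B.\tag{3.7}$$
For $p>2$, the formula $qp(p-1)B(t)=(1+mt)^p+m(1-t)^p-q$ shows that $B$ is twice continuously differentiable on $[0,1]$, and that
$$\frac{q\,\gamma'(1)}{\gamma(1)}=1-\frac{pm}{q^{p-1}-1}.\tag{3.8}$$
The right side has the sign of $p-p_q$. This is where the critical order comes from.

**Theorem 2 (The erasure channel).** *Let $q\ge2$, $0<\alpha\le\alpha_q$ and $W\in FS_\alpha(C)$. Then $EC\succeq^\alpha W$.*

*Proof.* We show that for $p\ge p_q$ and all $f,g\in\Delta$,
$$\Phi(f,g)\,D(u_1)\ge D(f)\,D(g).\tag{3.9}$$
The profile of $EC$ attains equality by (2.2), so the theorem then follows from (2.3). By continuity we may assume $p\notin\{p_q,3\}$.

*Case $p>3$.* Applying Lemma 3 to each argument in turn, we may take $f=u_r$ and $g=u_k$. Write $q/r=1+ms$ and $q/k=1+mt$ with $s,t\in[0,1]$. The variable $Z=\langle\tilde f,g\rangle$ has $\mathbb EZ=1$ and $\mathbb EZ^2=1+mst$. Jensen's inequality for the probability measure with density $Z$ gives $\mathbb EZ^p\ge(\mathbb EZ^2)^{p-1}$.

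It therefore suffices to show $\beta(st)\beta(1)\ge\beta(s)\beta(t)$ for $\beta(t)=(1+mt)^{p-1}-1$. With $x=(1+mt)^{-1}$ we have
$$\frac{t\beta'(t)}{\beta(t)}=(p-1)\frac{1-x}{1-x^{p-1}}.$$
This increases in $t$, because $x^{p-1}$ is convex. So $\log\beta$ is convex in $\log t$, which gives the inequality.

*Case $p_q<p<3$.* Let $D(f)=B(s)$ and $D(g)=B(t)$. Two applications of Lemma 6 give $\Phi(f,g)\ge\Phi(v_s,v_t)=B(st)$. As in the first case, it suffices to show that $\gamma$ is nondecreasing.

For $c\in\mathbb R$ put $U=tB'-cB$. Then $U(0)=U'(0)=0$, and on $(0,1)$,
$$\frac qmU''=(p-c)\big[m(1+mt)^{p-2}+(1-t)^{p-2}\big]-(p-2)\big[m(1+mt)^{p-3}+(1-t)^{p-3}\big].$$
This is concave if $c\le p$ and negative if $c>p$. So $\{U''>0\}$ is an interval, possibly empty.

If a function vanishes at $0$ and its derivative is positive exactly on an interval, then the function is also positive exactly on an interval. Using this twice, $\{U>0\}=\{\gamma>c\}$ is an interval for every $c$. Thus $\gamma$ is quasi-concave. If $\gamma(t_1)>\gamma(t_2)$ for some $t_1<t_2<1$, then $\gamma$ is nonincreasing on $[t_2,1)$. This is impossible, since $\gamma'(1)>0$ by (3.8). ∎

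### 3.3 Where no extremal channel exists

For $q=2$ the BSC is extremal in both of the following ranges [10]. With three or more inputs, no channel can replace it.

**Theorem 3 (Nonexistence).** *Let $q\ge3$ and $0<C<\log q$. For $\frac12<\alpha<\infty$, the class $FS_\alpha(C)$ has no least capable member. For $\alpha_q<\alpha<\frac12$, it has no most capable member.*

*Proof.* Put
$$K(f,g)=\varepsilon\Big(\Phi(f,g)-\frac{D(f)D(g)}{D(u_1)}\Big).$$
In either case, (2.3) says that the profile $G^*$ of such a member maximizes $\mathbb EK(f,G)$ over the class for every $f$. The erasure channel gives the value $0$. We exhibit two inputs with incompatible maximizers.

*The first input is $f=u_{q-1}$.* Let
$$B_*(t)=\Phi(f,v_t)=\tfrac1q\big(m\varphi(1+t/m)+\varphi(1-t)\big).$$
With $\tau=\frac{qt}{m(1-t)}$ we find
$$\frac{m^2B_*''}{B''}=\frac{m+(1+\tau)^{p-2}}{1+m(1+m\tau)^{p-2}}.$$
The logarithmic derivative of the right side in $\tau$ is
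$$(2-p)\left[\frac{m^2}{(1+m\tau)^{3-p}+m(1+m\tau)}-\frac1{m(1+\tau)^{3-p}+1+\tau}\right].$$
The bracket is positive, because $m\ge2$, $1+m\tau<m(1+\tau)$ and $0<3-p<3$. So $\varepsilon B_*''/B''$ is strictly increasing.

Both $B_*$ and $B$ vanish at $0$ together with their first derivatives. Two applications of the monotone form of l'Hôpital's rule show that $\varepsilon B_*/B$ is strictly increasing. Since $B_*(1)=D(f)$, we get $K(f,v_t)<0$ for $0<t<1$.

By Lemma 6, $K(f,g)<0$ whenever $0<D(g)<D(u_1)$. (For $p=1$ this also follows from Theorem 1.1 of [4].) The only other vectors are $u_q$ and the permutations of $u_1$, and on these $K$ vanishes for every input. So $G^*$ takes only these values, and $\mathbb EK(f',G^*)=0$ for all $f'\in\Delta$.

*The second input is $v_t$ with $t$ close to $1$.* We claim that $\varepsilon\gamma'>0$ near $1$. For $2<p<p_q$ this follows from (3.8). For $p<2$ it follows from (3.7), because $B''(t)\ge\frac mq(1-t)^{p-2}$ while $B'(t)^2=o((1-t)^{p-2})$ as $t\to1$.

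Hence $\varepsilon\log B$ is strictly convex in $\log t$ near $1$. For $t<1$ close to $1$ this gives $\varepsilon(B(t^2)B(1)-B(t)^2)>0$, that is, $K(v_t,v_t)>0$.

Give a small positive mass to the permutations of $v_t$. Divide the remaining mass between $u_q$ and the permutations of $u_1$, so that the law is permutation invariant and $\Lambda(\mathbb ED(G))=C$. This is possible because $0<C<\log q$. By Lemma 1 we obtain a channel in $FS_\alpha(C)$ with $\mathbb EK(v_t,G)>0$, a contradiction. ∎

The first input also shows that $EC$ is never most capable when $q\ge3$ and $\alpha>\frac12$.

### 3.4 Smaller symmetry groups

One might hope that Theorem 1 needs only a transitive symmetry group. This is not the case, even if $LC$ is replaced by another channel.

**Proposition 1.** *Let $\frac12<\alpha<\infty$, let $2\le k\le q-1$, and let $\Pi\le S_q$ be transitive. If the $\Pi$-symmetric channels of $\alpha$-capacity $\log(q/k)$ have a most capable member, then $\Pi$ is transitive on the $k$-element subsets of $[q]$.*

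*Proof.* Let $G^*$ be the profile of that member. Since it dominates $L_k$, we have $\mathbb E\varphi(\langle f,G^*\rangle)\le\Phi(f,u_k)$ for all $f$. The average of the left side over all permutations of $f$ is $\mathbb E\Phi(f,G^*)$, which is at least $\Phi(f,u_k)$ by (3.6). So equality holds for all $f$, and $L_k$ is itself most capable.

Let $\mathcal O$ be an orbit of $k$-element sets, and let $\bar f_S$ be the mean of $f$ on $S$. The uniform law on the vectors $\frac qk\mathbf 1_S$ with $S\in\mathcal O$ is a profile in the class. Therefore
$$\frac1{|\mathcal O|}\sum_{S\in\mathcal O}\varphi(\bar f_S)\ge\binom qk^{-1}\sum_{|S|=k}\varphi(\bar f_S).$$
Both sides have the same average over permutations of $f$, so they are equal for all $f$.

Suppose some $k$-element set $S_0$ is not in $\mathcal O$. Let $f$ equal $t$ on $S_0$ and $\frac{q-kt}{q-k}$ elsewhere. As $t\to0$, the term of $S_0$ has unbounded second derivative in $t$, while every other term has bounded second derivative. This is a contradiction. ∎

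For example, the channels symmetric under the translations of a group of order $q\ge4$ have no most capable member at capacity $\log(q/2)$, because $q<\binom q2$. More generally, a group that is transitive on the subsets of each size contains the alternating group unless $q\in\{5,6,9\}$ [2]. For all other $q$, and $\alpha>\frac12$, a most capable member can therefore exist at every capacity only if $\Pi$ is the alternating or the symmetric group.

### 3.5 Arimoto mutual information and several channel uses

Arimoto's mutual information [1] at $P$ equals Sibson's at the distribution proportional to $P^\alpha$. This reparametrization is a bijection, so all of our results also hold for Arimoto's definition. They extend to block inputs as well, by the usual replacement argument.

**Corollary 1.** *Let $W\in FS_\alpha(C)$, and let $P$ be any distribution on $[q]^n$. Then $I_\alpha(P,W^{\otimes n})\le I_\alpha(P,LC^{\otimes n})$ for $\frac12\le\alpha<\infty$, and the reverse inequality holds for $\frac13\le\alpha\le\frac12$. For $0<\alpha\le\alpha_q$ we have $I_\alpha(P,W^{\otimes n})\le I_\alpha(P,EC^{\otimes n})$.*

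*Proof.* Replace the channels one at a time. For $\alpha\ne1$, fix all outputs except $y_i$ in the sum defining $I_\alpha$. The remaining sum is a nonnegative multiple of $e^{(1-p)I_\alpha(P',W)}$, where the multiple and the distribution $P'$ do not depend on the $i$-th channel. Now apply Theorem 1 or Theorem 2. For $\alpha=1$, use $I(X^n;Y^n)=I(X^n;Y_{\ne i})+I(X_i;Y_i|Y_{\ne i})$ in the same way. ∎

## 4 Conclusions

We have determined at which finite orders the fully symmetric channels of equal Rényi capacity have a most capable member. For $q\ge3$ this happens exactly outside the interval $(\alpha_q,\frac12)$. In the Shannon case, the extremality of the BEC extends to every input alphabet through the list channel, while that of the BSC holds only for two inputs.

We leave open whether a least capable member exists for $q\ge3$ and $\alpha<\frac13$. It would also be interesting to know whether the necessary condition in Proposition 1 is sufficient, starting with the cyclic group on three letters.
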